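# Forgetting Instead of Optimism: Thompson Sampling for No-Regret Learning in Unknown Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A player in an *unknown game* can fill in the rewards she did not observe by Thompson sampling (TS) and pass them to a full-information no-regret update. Li et al. (2024) showed that this fails with regret matching, and repaired it by making the sampler optimistic. We ask whether one can keep the sampler and change the update. With $K$ actions and $T$ rounds, regret matching$^+$ makes plain TS no-regret for **every prior**, without tuning or forced exploration, and its worst-case Bayesian regret is $\tilde\Theta(K^{2/3}T^{5/6})$. With the Fixed Share update the regret is $O(\sqrt{KT\log K})$. No update improves on $\sqrt{KT}$, even when only one bit of the game is unknown. The upper bounds involve neither the information gain nor the number of opponents, and they hold in games where optimistic sampling has linear regret.

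## 1 Introduction

Drivers choosing routes and radars choosing frequencies play repeated games whose payoffs they do not know. After each round, such a player sees a noisy reward and the actions of the others. Li, Liu, Pu, Liang and Luo (2024) study a modular approach to this problem. A Bayesian model supplies an *imagined reward* for every action, and a full-information algorithm such as Hedge or regret matching (RM) updates the strategy.

The simplest imagined reward is one posterior sample. Li et al. give a fixed game on which the resulting algorithm, TS-RM, has linear regret. They conjecture that it also fails when the prior and likelihood are correct. Their remedy, optimistic Thompson sampling (OTS), takes the maximum of many samples. Its regret bound grows with the information gain $\gamma_T$ of the joint action space, which can be exponential in the number of players.

The failure involves two components, a sampler and an update. We ask about the second: *which no-regret updates can learn from plain posterior samples, and how fast?* Our contributions are the following.

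- ***Regret matching$^+$ needs no optimism.*** RM$^+$ differs from RM only in forgetting negative regrets. This change makes TS no-regret for every prior. We determine the worst-case regret, $K^{2/3}T^{5/6}$, up to a factor $(\log K)^{1/3}$ (Theorems 3.3 and 3.4).
- ***The best possible update.*** Fixed Share, the forgetful version of Hedge, attains $O(\sqrt{KT\log K})$ (Theorem 3.6). In $K\times|\mathcal B|$ matrix games, this removes the factor $\sqrt{|\mathcal B|}$ from the OTS bound. Every update suffers $\Omega(\sqrt{KT})$ in a game with one unknown bit (Theorem 3.7).
- ***An analysis without information gain.*** We show that posterior means are cumulatively as accurate as importance-weighted estimates, and that truncation at zero acts as an upper confidence bound (Section 4).

| Update fed with TS | Opponent sees past play | Opponent also sees the mixed strategy |
|---|---|---|
| Hedge or RM | $\Theta(T)$ | $\Theta(T)$ |
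| RM$^+$ | $\tilde\Theta(K^{2/3}T^{5/6})$ | $\Theta(T)$ |
| Fixed Share | $\tilde\Theta(\sqrt{KT})$ | $\tilde\Theta(\sqrt{KT})$ |
| Any update | $\Omega(\sqrt{KT})$ | $\Omega(\sqrt{KT})$ |

*Table 1: Bayesian regret in the worst case over priors, for large $T$. All entries are proved here, the linear ones with $K=2$. The first row confirms the conjecture of Li et al.*

### 1.1 Related works

**Adversarial bandits.** Exp3 attains $O(\sqrt{KT\log K})$ without a prior, by importance weighting (Auer et al., 2002). We do not improve that rate. We show that plain posterior samples attain it and cannot beat it by more than a logarithmic factor. Sampling the best action in hindsight also gives sublinear Bayesian regret (see Bubeck and Sellke, 2020), but it needs a correct prior on the whole reward sequence, and hence on the opponent.

**Learning in games.** RM is due to Hart and Mas-Colell (2000), and RM$^+$ to Tammelin (2014). Anagnostides et al. (2025) separate their speeds of convergence to Nash equilibrium in known potential games. We use their observation that the norm of the RM$^+$ state never decreases. Our separation is between linear and sublinear regret.

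**Structure and opponent awareness.** The closest works are Sessa et al. (2019) and Li et al. (2024). Both use optimism and pay for $\gamma_T$. Another form of TS plays an equilibrium of a sampled zero-sum game. It can fail against an informed opponent (O'Donoghue et al., 2021), and it succeeds in centralized self-play when the equilibrium is unique (Abe et al., 2026). We know of no earlier no-regret guarantee, valid for all priors, for a full-information update fed with plain posterior samples.

Section 2 gives the model, Section 3 the results, and Section 4 the two main lemmas. Section 5 treats self-play. Full proofs are in the appendices.

## 2 Repeated bandit game

**Protocol.** Alice has actions $\{1,\dots,K\}$, with $K\ge2$. Bob stands for all the other players and has a finite action set $\mathcal B$ of any size. A parameter $\theta$ is drawn from a known prior. In round $t=1,\dots,T$, Alice draws $A_t$ from a mixed strategy $x_t$ while Bob chooses $B_t$. Alice then sees $B_t$ and an observation $Y_t\sim P_\theta(\cdot\mid A_t,B_t)$.

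Her reward $R_t\in[0,1]$ is a known function of $Y_t$, with mean $f_\theta(A_t,B_t)$. The prior and the likelihood are arbitrary. Write $r_t=f_\theta(\cdot,B_t)$ and $H_t=(A_s,B_s,Y_s)_{s<t}$.

**Algorithm.** Alice draws a fresh $\tilde\theta_t$ from the posterior given $H_t$ and forms the imagined reward vector
$$\tilde R_t=f_{\tilde\theta_t}(\cdot,B_t).$$
An *update* is any rule, possibly randomized, that computes $x_{t+1}$ from $\tilde R_1,\dots,\tilde R_t$ and $A_1,\dots,A_t$. Let $\mathcal F_t$ be everything Alice knows at the start of round $t$, including her past samples.

**Opponents.** Bob has a private random seed, independent of $\theta$. He is *action-aware* if $B_t$ is a function of the seed and $H_t$. He is *strategy-aware* if it is a function of the seed and $\mathcal F_t$, so that he may see $x_t$. As in the Bayesian analysis of Li et al., he has no other access to $\theta$. Alice needs no model of him.

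In upper bounds we condition on the seed. The parameter enters the law of the play only through the prior and the likelihoods of the $Y_s$, which gives the following.

**Fact 2.1.** Given $\mathcal F_t$, the law of $\theta$ is the posterior given $H_t$, and $\theta,\tilde R_t,A_t$ are independent. In particular, $r_t$ and $\tilde R_t$ have the same conditional law $\nu_t$, which is a function of $(H_t,B_t)$.

Let $\mu_t$ be the mean of $\nu_t$, and let $\varepsilon_t=r_t-\mu_t$.

**Performance metric.** Define
$$g_t(a)=r_t(a)-\langle x_t,r_t\rangle,\qquad \mathrm{Reg}_T=\max_a\sum_{t=1}^Tg_t(a).$$
The *Bayesian regret* is $\mathbb E\,\mathrm{Reg}_T$. It is at least the Bayesian regret of Li et al., whose comparator depends only on $\theta$. Our lower bounds use such comparators, so they hold for both definitions. Throughout, $\ell=\log(2K)$, and $c,C>0$ are universal constants.

## 3 Sample-then-NoRegret learning

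### 3.1 Review of full information feedback

Let $\tilde g_t(a)=\tilde R_t(a)-\langle x_t,\tilde R_t\rangle$. Each of the following updates starts from the uniform strategy. A zero vector is normalized to the uniform strategy.

- **Hedge:** $x_{t+1}(a)\propto x_t(a)e^{\eta\tilde R_t(a)}$.
- **RM:** $x_{t+1}\propto\big(\sum_{s\le t}\tilde g_s\big)^+$.
- **RM$^+$:** $x_{t+1}\propto Q_{t+1}$, where $Q_1=0$ and $Q_{t+1}=(Q_t+\tilde g_t)^+$.
- **Fixed Share** (Herbster and Warmuth, 1998):
$$x_{t+1}(a)=(1-\alpha)\frac{x_t(a)e^{\eta\tilde R_t(a)}}{\sum_jx_t(j)e^{\eta\tilde R_t(j)}}+\frac\alpha K.$$

### 3.2 Challenges with TS and with optimism

Hedge and RM add up the samples. This averages away the randomness that TS needs for exploration.

**Proposition 3.1 (Failure of TS-RM and TS-Hedge).** Consider the $2\times2$ game with columns $(1,0)$ and $(\frac12,\vartheta)$, where only the entry $\vartheta$ and its observations depend on $\theta$. Suppose $\mathbb E\vartheta\le\frac12$. Against a suitable fixed sequence of columns, TS-RM and TS-Hedge with $\eta=\Omega(T^{-1/2})$ satisfy
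$$\mathbb E\,\mathrm{Reg}_T\ge\big(\mathbb E(\vartheta-\tfrac12)^+-o(1)\big)T.$$

Optimism has a different weakness: its bias persists as long as Bob has unfamiliar actions.

**Proposition 3.2 (Failure of OTS with many opponents).** Let $K=2$ and $|\mathcal B|\ge T$. There are a prior and a fixed sequence of columns with the following property. If an update has full-information regret at most $\rho$, and each imagined reward is the maximum of two or more posterior samples, then $\mathbb E\,\mathrm{Reg}_T\ge T/6-2\rho$.

It takes only $\lceil\log_2T\rceil$ opponents with two actions each to have $|\mathcal B|\ge T$. The proposition is consistent with the OTS bound, since the information gain here is linear in $T$.

### 3.3 Mitigating strategy: forgetting

**Theorem 3.3 (Regret of TS-RM$^+$).** For every prior, likelihood and action-aware opponent, TS-RM$^+$ satisfies
$$\mathbb E\,(\mathrm{Reg}_T)^+\le C\,K^{2/3}\ell^{1/3}\,T^{5/6}\qquad\text{for all }T.$$

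Both exponents are exact.

**Theorem 3.4 (Tightness).** For all $K\ge3$ and $T\ge2$, there are a prior and a fixed sequence of columns for which TS-RM$^+$ satisfies
$$\mathbb E\,\mathrm{Reg}_T\ge c\min\{T,\;K^{2/3}T^{5/6}\}.$$

The guarantee requires Alice's samples to remain private.

**Proposition 3.5 (Privacy is necessary).** In a $2\times2$ game with one unknown bit, a strategy-aware opponent forces TS-RM$^+$ to have $\mathbb E\,\mathrm{Reg}_T\ge(T-5)/32$.

Fixed Share has to be tuned, but it is faster and needs no privacy.

**Theorem 3.6 (Regret of TS-Fixed Share).** Let $T\ge6K\ell$, $\eta=\sqrt{\ell/T}$ and $\alpha=\sqrt{6K}\,\ell/T$. For every prior, likelihood and strategy-aware opponent,
$$\mathbb E\,\mathrm{Reg}_T\le12\sqrt{KT\ell}.$$

### 3.4 The limit of all updates

The rate $\sqrt{KT}$ is unavoidable in an unstructured bandit. With TS it remains unavoidable when almost everything about the game is known.

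**Theorem 3.7 (One unknown bit).** For all $K\ge9$ and $T\ge1$, there is a game in which $\theta$ is a fair bit and the following holds. For every update, even one designed for this game, some action-aware opponent forces
$$\mathbb E\,\mathrm{Reg}_T\ge c\min\{T,\sqrt{KT}\}.$$

**Remark 3.8.** Here $I(\theta;H_{T+1})\le\log2$, so a bound of the form proved for OTS would read $O(\sqrt{T\log(KT)})$. No update obtains such a bound from plain samples. Forgetting therefore replaces optimism as far as the dependence on $T$ is concerned, while logarithmic dependence on $K$ requires a different imagined reward.

## 4 Regret analysis

The difficulty is that the imagined rewards may underestimate the best action. Li et al. rule this out round by round. We control the accumulated error instead, with one lemma for rounds in which an action is explored and another for rounds in which it is neglected.

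**Lemma 4.1 (Calibration).** Let $(\mathcal G_t)$ be a filtration with $\sigma(H_t,B_t)\subseteq\mathcal G_t\subseteq\mathcal F_t$, and let $\pi_t(a)=\mathbb E[x_t(a)\mid\mathcal G_t]$. Let $J_t(a)\in\{0,1\}$ be $\mathcal G_t$-measurable, with $\pi_t(a)\ge\kappa>0$ whenever $J_t(a)=1$. Then
$$\mathbb E\max_a\Bigg(\sum_{t:\,J_t(a)=1}\Big(\varepsilon_t(a)-\frac{2\kappa}{\pi_t(a)}\Big)\Bigg)^{+}\le\frac{2\ell}\kappa.$$

The individual errors need not be small, but they cancel. The proof combines Dawid's (1982) calibration argument with the estimator of Horvitz and Thompson (1952), which appears only in the analysis. The correction $2\kappa/\pi_t(a)$ has the form of the Exp3.P bonus (Auer et al., 2002).

**Lemma 4.2 (Truncation is optimistic).** Let $\xi_1,\dots,\xi_n\le1$ be independent and integrable. Let $q_1,\dots,q_{n+1}\ge0$ be integrable with $q_{t+1}\ge q_t+\xi_t$, and put $m_t=\mathbb Eq_t$. For $h\in(0,1]$, define $u_t$ by $\mathbb E(\xi_t-u_t)^+=h$, and set
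$$v_t=\begin{cases}u_t&\text{if }m_t\le h,\\ \mathbb E\xi_t&\text{if }m_t>h.\end{cases}$$
Then $\sum_{t=1}^nv_t\le m_{n+1}-m_1+2$.

The number $u_t$ is Weitzman's (1979) reservation value, an upper confidence bound whose expected violation is $h$. Whenever the truncated regret is small on average, the lemma lets us replace the mean increment by this bound.

*Proof sketch of Theorems 3.3 and 3.6.* The sharing step of Fixed Share produces a negative regret term proportional to $\sum_t1/x_t(a)$. This pays for the correction in Lemma 4.1.

For RM$^+$, the probability $x_t(a)$ can be zero. We therefore take the view of an observer who has not seen Alice's recent samples. If the observer expects $Q_t(a)$ to exceed $h$, then $\pi_t(a)\ge h/(K\sqrt T)$ and Lemma 4.1 applies. Otherwise Lemma 4.2 applies, at a cost of $h$ per action and round. The two costs are
$$\sqrt{KT^{3/2}\ell/h}\qquad\text{and}\qquad KhT,$$
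and they balance at $K^{2/3}\ell^{1/3}T^{5/6}$.

One obstacle remains. Alice's actions leak information about her samples, which destroys the independence that Lemma 4.2 needs. We restore it exactly on short epochs by the splitting technique of Nummelin (1978). Appendix C gives the details.

## 5 Application: self-play

**Corollary 5.1.** Consider any number of players, each with at most $K$ actions. Their payoff parameters and observation noises are independent across players. Each sees the joint action and her own observation, and runs TS-RM$^+$. Then the empirical distribution of play converges almost surely to the set of coarse correlated equilibria. Each player's expected gain from her best fixed deviation is $O(K^{2/3}\ell^{1/3}T^{-1/6})$.

*Proof.* For a given player, put the parameters, noises and randomization of the others into Bob's seed. Then Bob is action-aware, and Theorem 3.3 applies.

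Along $T_j=j^7$, the numbers $\mathbb E(\mathrm{Reg}_{T_j})^+/T_j$ are summable. Since $T_{j+1}/T_j\to1$ and the regret changes by at most one per round, $(\mathrm{Reg}_T)^+/T\to0$ almost surely.

Replacing $\langle x_t,r_t\rangle$ by $r_t(A_t)$ adds a martingale with bounded increments. It is $O(\sqrt T)$ in $L^1$ and $o(T)$ almost surely. ∎

## 6 Conclusions

Whether TS learns in an unknown game depends on the update that receives its samples. Hedge and RM fail, while their standard forgetful variants succeed for every prior and any number of opponents. Fixed Share is optimal among all updates up to a factor $\sqrt{\log K}$. These guarantees are Bayesian. They do not cover misspecified posteriors or opponents who know $\theta$, such as the best-response player of Li et al.

## Appendix A. Technical details in Section 4

**Proof of Lemma 4.1.** Fix $a$ and omit it from the notation. Terms with $J_t=0$ are read as zero. Let
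$$W_t=J_t\,\mathbf 1\{A_t=a\}\,(R_t-\mu_t)/\pi_t.$$
This is $\mathcal G_{t+1}$-measurable, and $|\kappa W_t|\le1$.

By Fact 2.1, $\theta$ is independent of $\mathcal F_t$ given $\mathcal G_t$. Hence $\mathbb E[x_t(a)\mid\mathcal G_t,\theta]=\pi_t$, and
$$\mathbb E[W_t\mid\mathcal G_t,\theta]=J_t\varepsilon_t,\qquad \mathbb E[W_t\mid\mathcal G_t]=0,\qquad \mathbb E[W_t^2\mid\mathcal G_t,\theta]\le J_t/\pi_t.$$
Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, once in the filtration $\mathcal G_t$ and once in $\mathcal G_t\vee\sigma(\theta)$. It follows that both
$$\exp\sum_t\Big(\kappa W_t-\frac{\kappa^2J_t}{\pi_t}\Big)\quad\text{and}\quad\exp\sum_t\Big(\kappa(J_t\varepsilon_t-W_t)-\frac{\kappa^2J_t}{\pi_t}\Big)$$
have expectation at most one.

Their product is $e^{\kappa X_a}$, where $X_a$ is the sum in the lemma. Cauchy–Schwarz gives $\mathbb Ee^{\kappa X_a/2}\le1$. By Jensen's inequality, $\mathbb E\max_aX_a^+\le(2/\kappa)\log(K+1)\le2\ell/\kappa$. ∎

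**Proof of Lemma 4.2.** The map $u\mapsto\mathbb E(\xi_t-u)^+$ is continuous, unbounded, strictly decreasing where positive, and zero at $u=1$. So $u_t$ exists, is unique, and is at most $1$.

Call $t\le n$ *low* if $m_t\le h$. We always have $\mathbb E\xi_t\le m_{t+1}-m_t$, which proves the claim if no index is low.

Let $s<s'$ be consecutive low indices, and put $w=\sum_{s<t<s'}\mathbb E\xi_t$. Nonnegativity gives $q_{s'}\ge(\sum_{s\le t<s'}\xi_t)^+$. By independence and Jensen's inequality,
$$h\ge m_{s'}\ge\mathbb E(\xi_s+w)^+.$$
Thus $-w\ge u_s$, which says that $\sum_{s\le t<s'}v_t\le0$.

The indices before the first low one contribute at most $h-m_1$. The last low index contributes at most $1$, and the indices after it contribute at most $m_{n+1}$. ∎

## Appendix B. Proof of Theorem 3.6

Let $\kappa=\sqrt{\ell/(6KT)}$. Then $6K\kappa\le1$ and $\alpha=6K\kappa\eta\le\eta\le\frac12$. The update satisfies
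$$x_{t+1}(a)\ge(1-\alpha)e^{-\eta}x_t(a)+\alpha/K\ge(1-2\eta)x_t(a)+6\kappa\eta.$$
By induction, $x_t(a)\ge3\kappa$ for all $t$ and $a$.

Put $Z_t=\sum_jx_t(j)e^{\eta\tilde R_t(j)}\ge1$ and $z=\alpha/(Kx_t(a))\le1$. Then
$$\log\frac{x_{t+1}(a)}{x_t(a)}\ge\log(1-\alpha)+\eta\tilde R_t(a)-\log Z_t+\log(1+e^{-\eta}z).$$
We have $\log(1-\alpha)\ge-2\alpha$. Hoeffding's lemma gives $\log Z_t\le\eta\langle x_t,\tilde R_t\rangle+\eta^2/8$. Also,
$$\log(1+e^{-\eta}z)\ge\frac z{e^\eta+z}\ge\frac z3=\frac{2\kappa\eta}{x_t(a)}.$$
Summing over $t$ and dividing by $\eta$ yields
$$\sum_t\Big(\tilde g_t(a)+\frac{2\kappa}{x_t(a)}\Big)\le\frac\ell\eta+\frac{\eta T}8+12K\kappa T.\tag{1}$$

Now decompose
$$g_t(a)=\Big(\tilde g_t(a)+\frac{2\kappa}{x_t(a)}\Big)+\Big(\varepsilon_t(a)-\frac{2\kappa}{x_t(a)}\Big)+\big(\mu_t(a)-\tilde R_t(a)\big)+\langle x_t,\tilde R_t-r_t\rangle.$$
Sum over $t$, maximize over $a$, and take expectations. The first term is bounded by (1). The second contributes at most $2\ell/\kappa$, by Lemma 4.1 with $\mathcal G_t=\mathcal F_t$ and $J\equiv1$. The third is a martingale difference with conditional range at most one, so it contributes at most $\sqrt{T\ell/2}$. The fourth does not depend on $a$ and has mean zero. The total is at most
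$$\Big(\frac98+\frac1{\sqrt2}\Big)\sqrt{T\ell}+4\sqrt{6KT\ell}\le12\sqrt{KT\ell}.\qquad∎$$

## Appendix C. Proof of Theorem 3.3

Let $\Phi=K^{2/3}\ell^{1/3}T^{5/6}$. We may assume $\Phi\le T$, which implies $T\ge K^4$. Set
$$h=\frac\Phi{KT},\qquad L=\lceil T^{1/6}K^{-1/3}\rceil,\qquad\delta=\frac1L,\qquad S=2KL^2.$$

We have $\langle Q_t,\tilde g_t\rangle=0$. Also $Q_{t+1}-Q_t\ge\tilde g_t$, with equality in the coordinates where $\tilde g_t>0$. Together with $\|Q_{t+1}\|_2\le\|Q_t+\tilde g_t\|_2$, this gives
$$\|Q_t\|_2^2+\|\tilde g_t^+\|_2^2\le\|Q_{t+1}\|_2^2\le\|Q_t\|_2^2+K.\tag{2}$$
In particular, $\|Q_t\|_2\le\sqrt{KT}$ and $\|Q_t\|_1\le K\sqrt T$ for $t\le T+1$.

**Step 1 (Rounds with a small state).** Let $\tau$ be the first round with $\|Q_\tau\|_2\ge S$, or $T+1$ if there is none. By (2), $\sum_{t<\tau}\|\tilde g_t^+\|_2^2\le S^2+K$.

The event $\{t<\tau\}$ lies in $\mathcal F_t$, and $g_t$ and $\tilde g_t$ have the same law given $\mathcal F_t$. Therefore
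$$\mathbb E\sum_{t<\tau}\|g_t^+\|_2=\mathbb E\sum_{t<\tau}\|\tilde g_t^+\|_2\le2S\sqrt T.\tag{3}$$
This bounds the regret before $\tau$. From $\tau$ on, $\|Q_t\|_1\ge S$ by (2).

**Step 2 (Hiding the samples).** Introduce independent coins $c_t\sim\mathrm{Bernoulli}(\delta)$, unseen by Bob. Divide rounds $\tau,\dots,T$ into epochs. An epoch ends with round $t$ if $c_t=1$, if it has lasted $L$ rounds, or if $t=T$. The number $N$ of epochs satisfies $\mathbb EN\le2T/L+1$.

For an epoch starting at $s$, let $y$ be the probability vector proportional to $(Q_s-L\mathbf 1)^+$. Each coordinate of $Q$ moves by at most one per round. So throughout the epoch, whatever the samples are,
$$x_t\ge\frac{(Q_s-L\mathbf 1)^+}{\|Q_s\|_1+KL}\ge\frac{S-KL}{S+KL}\,y\ge(1-\delta)y.$$
Write $x_t=(1-\delta)y+\delta z_t$, where $z_t$ is a probability vector. Generate $A_t$ from $y$ if $c_t=0$, and from $z_t$ if $c_t=1$. This leaves the law of the play unchanged. Fact 2.1 still holds after the past coins are added to $\mathcal F_t$.

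Let $s_t$ be the start of the epoch containing $t$, with $s_t=t$ for $t<\tau$. Define the filtration
$$\mathcal G_t=\sigma\big(H_t,\ (c_j)_{j<t},\ s_t,\ (\tilde R_j)_{j<s_t}\big).$$
It equals $\mathcal F_t$ at the start of each epoch. Since Bob is action-aware, $B_t$ is $\mathcal G_t$-measurable.

*Claim.* Given $\mathcal G_t$, the vectors $\tilde R_j$ with $s_t\le j<t$ are independent, with laws $\nu_j$.

To see this, condition on $\theta$, on $\mathcal F_s$ and on $s_t=s$. The last event is determined by $\mathcal F_s$ and the coins, and it forces $c_s=\dots=c_{t-1}=0$. Rounds $s,\dots,t-1$ then have joint law
$$\prod_{j=s}^{t-1}\nu_j(d\tilde R_j)\;y(A_j)\;P_\theta(dY_j\mid A_j,B_j).$$
Here $B_j$ and $\nu_j$ are functions of $H_j$, and $y$ is fixed. Conditioning further on $H_t$ leaves $\prod_j\nu_j$, whatever $\theta$ is. This proves the claim.

Put $m_t(a)=\mathbb E[Q_t(a)\mid\mathcal G_t]$. Within an epoch starting at $s$, the state $Q_t$ is a function of $Q_s$ and $\tilde R_s,\dots,\tilde R_{t-1}$. By the claim,
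$$m_t(a)=\mathbb E[Q_t(a)\mid\mathcal G_{t'}]\quad\text{whenever }t'\ge t\text{ lies in the same epoch}.\tag{4}$$

**Step 3 (Implicit optimism).** Fix $a$. For $t\ge\tau$, using the vector $y$ of the current epoch, define
$$\xi_t=\tilde R_t(a)-\langle y,\tilde R_t\rangle-\delta,\qquad\zeta_t=r_t(a)-\langle y,r_t\rangle-\delta.$$
For every $r\in[0,1]^K$ we have $|\langle x_t-y,r\rangle|\le\delta$. Hence $Q_{t+1}(a)\ge Q_t(a)+\xi_t$.

Define $u_t$ by $\mathbb E[(\xi_t-u_t)^+\mid\mathcal G_t]=h$. Let $J_t(a)=\mathbf 1\{t\ge\tau,\ m_t(a)>h\}$. Put $v_t=\mathbb E[\xi_t\mid\mathcal G_t]$ if $J_t(a)=1$, and $v_t=u_t$ otherwise.

By the claim and (4), Lemma 4.2 applies under $\mathbb P(\cdot\mid\mathcal G_t)$. Almost surely, for every $t\ge\tau$, it gives
$$\sum_{s_t\le j<t}v_j\le m_t(a)-Q_{s_t}(a)+2.$$
Apply this at the last round $t$ of each epoch, and use $v_t\le1$ and $Q_t(a)\le Q_{t+1}(a)+1$. Summing over epochs,
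$$\sum_{t\ge\tau}v_t\le Q_{T+1}(a)+4N+D(a),\qquad D(a)=\sum_{t\text{ ends an epoch}}\big(m_t(a)-Q_t(a)\big).\tag{5}$$

Next we compare $v_t$ with the true regret.

- If $J_t(a)=0$, then $g_t(a)\le\zeta_t+2\delta\le v_t+2\delta+(\zeta_t-u_t)^+$.
- If $J_t(a)=1$, then writing $r_t=\mu_t+\varepsilon_t$ gives $g_t(a)\le v_t+2\delta+\varepsilon_t(a)-\langle x_t,\varepsilon_t\rangle$.

Combining these with (5),
$$\begin{aligned}\sum_{t\ge\tau}g_t(a)\le{}&\sqrt{KT}+4N+2\delta T+D(a)+\sum_{t\ge\tau}(\zeta_t-u_t)^+\\&+\sum_tJ_t(a)\varepsilon_t(a)-\sum_tJ_t(a)\langle x_t,\varepsilon_t\rangle.\end{aligned}\tag{6}$$

**Step 4 (The four terms that depend on $a$).**

(i) Whether $t$ ends an epoch is determined by $\mathcal G_t$ and $c_t$, and $c_t$ is independent of $\mathcal F_t$. So each summand of $D(a)$ has mean zero given $(\mathcal G_t,c_t)$. Earlier summands are $\mathcal G_t$-measurable, so the summands are orthogonal. Each has conditional variance at most $(t-s_t)^2\le L(t-s_t)$. Hence $\mathbb ED(a)^2\le LT$, and $\mathbb E\max_a|D(a)|\le\sqrt{KLT}$.

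(ii) Given $\mathcal G_t$, the variables $\zeta_t$ and $\xi_t$ have the same law. So $(\zeta_t-u_t)^+$ has conditional mean $h$. Summing over all rounds and actions gives at most $KhT=\Phi$.

(iii) When $J_t(a)=1$, we have $\pi_t(a)\ge h/(K\sqrt T)=T\ell/\Phi^2$. This is at least $\kappa:=\ell/\Phi$. Lemma 4.1 gives
$$\mathbb E\max_a\Big(\sum_tJ_t(a)\varepsilon_t(a)\Big)^+\le\frac{2\ell}\kappa+2\kappa T\cdot\frac{\Phi^2}{T\ell}=4\Phi.$$

(iv) Write $\langle x_t,\varepsilon_t\rangle=(R_t-\langle x_t,\mu_t\rangle)-(R_t-\langle x_t,r_t\rangle)$. The two parts are martingale differences for $\mathcal F_t$ and $\mathcal F_t\vee\sigma(\theta)$ respectively, each with conditional variance at most $\frac14$. The last sum in (6) therefore has $L^2$ norm at most $\sqrt T$. The expected maximum over $a$ of its absolute value is at most $\sqrt{KT}$.

**Step 5 (Conclusion).** By (3), (6) and Step 4,
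$$\mathbb E(\mathrm{Reg}_T)^+\le5\Phi+2S\sqrt T+10T/L+\sqrt{KLT}+2\sqrt{KT}+4.$$
Since $T^{1/6}K^{-1/3}\le L\le2T^{1/6}K^{-1/3}$, every term is $O(\Phi)$. ∎

## Appendix D. Failure analysis and lower bounds

Observations of known entries carry no information about $\theta$ in any of the constructions below.

### D.1 Proof of Theorem 3.4

Bob first inflates the state of RM$^+$, which suppresses exploration, and then hides a slightly better action.

Let $k=\lfloor K/3\rfloor$. Split the actions into two groups of size $k$ and a remainder $U$, so that $|U|\ge k$. Let $\theta=0$ with probability $0.99$, and otherwise let $\theta$ be uniform on $U$. Write $\mathbb P_j$ for the law of the play given $\theta=j$. Put
$$n=\lfloor T/2\rfloor\ge T/3,\qquad\Delta=\tfrac1{20}\min\{1,k^{2/3}T^{-1/6}\}.$$

**Phase 1.** In rounds $t\le n$ the columns are known. The group to which $x_t$ gives less probability gets reward $1$, with ties going to the first group. The other group gets $0$. Each action of $U$ gets $\lambda_t\le\frac12$, the probability of the rewarded group conditional on the union of the two groups. The state evolves deterministically, so these columns can be fixed in advance.

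We have $\langle x_t,r_t\rangle=\lambda_t$. So $Q_t$ stays zero on $U$ and constant on each group. By (2), $\|Q_t\|_2^2\ge kn/4$ for all $t>n$.

**Phase 2.** Bob repeats one column with Bernoulli rewards. The means are $\frac12$ on both groups, $\frac12+\Delta$ for action $\theta$ if $\theta\ne0$, and $\frac12-\Delta$ on the rest of $U$. Define
$$Z_t=\sum_{a\in U}Q_t(a),\qquad w_t=\sum_{a\in U}x_t(a),\qquad p_t=\mathbb P(\theta\ne0\mid H_t).$$
Let $\tau$ be the first round $t\in(n,T]$ with $p_t>\frac1{10}$ or $Z_t^2>kn/8$. If there is none, let $\tau=T+1$.

For $n<t<\tau$, the common values $q_1,q_2$ of $Q_t$ on the two groups satisfy $k(q_1^2+q_2^2)\ge kn/8$. The mass of $Q_t$ outside $U$ is then at least $k\sqrt{n/8}\ge\max\{Z_t,k\sqrt T/5\}$. Hence
$$w_t\le\min\Big\{\frac12,\ \frac{5Z_t}{k\sqrt T}\Big\}.\tag{7}$$

**Exploration is rare.** Let $n<t<\tau$. If $\tilde\theta_t=0$, then $\tilde g_t\le-\Delta/2$ on $U$, so $Z_{t+1}\le(Z_t-\Delta/2)^+$. Otherwise only the sampled action of $U$ gains, and $Z_{t+1}\le Z_t+2\Delta$.

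It follows that $Z_t\le\Delta V_t/2$ up to time $\tau$, where $V_{n+1}=0$ and
$$V_{t+1}=\begin{cases}(V_t-1)^+&\text{if }\tilde\theta_t=0,\\ V_t+4&\text{otherwise.}\end{cases}$$
Before $\tau$, the conditional drift of $V_t^2$ is at most $p_t(8V_t+16)-(1-p_t)V_t\le1.6-V_t/10$. Therefore
$$\mathbb E_0V_\tau^2\le1.6\,T,\qquad\mathbb E_0\sum_{n<t<\tau}V_t\le16\,T.$$

By Markov's inequality, $\mathbb P_0(Z_\tau^2>kn/8)\le9.6\Delta^2<\frac18$. Under $\mathbb P_0$, the odds $p_t/(1-p_t)$ form a nonnegative martingale starting at $1/99$. By Ville's inequality, they ever exceed $1/9$ with probability at most $1/11$. Thus $\mathbb P_0(\tau=T+1)\ge\frac34$.

By (7), the expected number of plays of $U$ in rounds $n<t<\tau$ is at most $40\Delta\sqrt T/k$ under $\mathbb P_0$.

**Change of measure.** Consider the laws of the play stopped at $\tau$, including the samples. Each Phase 2 play of $j$ contributes $\mathrm{kl}(\frac12-\Delta,\frac12+\Delta)\le10\Delta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$, and nothing else contributes. The average divergence over $j\in U$ is therefore at most
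$$400\Delta^3\sqrt T/k^2\le1/20.$$
Pinsker's and Jensen's inequalities give $\mathbb P(\tau=T+1\mid\theta\ne0)\ge\frac12$.

If $\theta=j\ne0$, then $g_t(j)\ge0$ in every round, and $g_t(j)\ge\Delta(1-w_t)\ge\Delta/2$ for $n<t<\tau$.

If $\theta=0$, the regret is nonnegative. Indeed, the Phase 1 values of $g_t$ on the two groups add up to $1-2\lambda_t\ge0$, and both groups are optimal in Phase 2. Altogether,
$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{100}\cdot\frac12\cdot\frac\Delta2\cdot\frac T2=\frac{\Delta T}{800}.\qquad∎$$

### D.2 Proof of Theorem 3.7

Bob makes known actions imitate the posterior samples of the one unknown action.

Let $n=\lfloor4T/(K-1)\rfloor\le T/2$ and $\Delta=1/(5\sqrt{n+1})$. Columns are pairs $(i,z)$ with $i<K$ and $z\in\{0,1\}^{K-1}$. Rewards are Bernoulli with means
$$f_\theta(a,(i,z))=\frac12+\Delta\cdot\begin{cases}\theta&a=i,\\ 4/5&a=K,\\ z_a&\text{otherwise.}\end{cases}$$

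Bob uses a single index $i$, chosen below. Associate a tape of bits with each $a<K$. The tape of $i$ lists the rewards of its successive plays. The other tapes are fair coins in Bob's seed.

Let $p_t(a)$ be the posterior probability, starting from even odds, that tape $a$ has mean $\frac12+\Delta$ rather than $\frac12$. It is computed from as many entries as $a$ has been played before round $t$. Thus $p_t(i)$ is Alice's posterior probability that $\theta=1$. In each round Bob sets $z_i=0$ and independently draws $z_a\sim\mathrm{Bernoulli}(\min\{p_t(a),\frac45\})$ for $a\ne i$.

Consider an auxiliary process in which *every* $a<K$ independently receives the imagined reward $\frac12+\Delta\cdot\mathrm{Bernoulli}(\min\{p_t(a),\frac45\})$. The update sees only imagined rewards and its own actions. So this process can be coupled to agree with the real play as long as $p_t(i)\le\frac45$.

When $\theta=0$, all tapes are fair and the law of the auxiliary process does not depend on $i$. Choose $i$ to be an action whose expected number of plays under this law is at most $T/(K-1)$.

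Let $E$ be the event that the auxiliary process plays $i$ at most $n$ times, and that no prefix of tape $i$ of length at most $n$ has posterior above $\frac45$. When $\theta=0$, each requirement fails with probability at most $\frac14$, by Markov's and Ville's inequalities respectively. So $\mathbb P(E\mid\theta=0)\ge\frac12$.

The event $E$ depends on tape $i$ only through its first $n$ entries, and $n\,\mathrm{kl}(\frac12,\frac12+\Delta)\le3n\Delta^2\le\frac18$. Pinsker's inequality gives $\mathbb P(E\mid\theta=1)\ge\frac14$. On $E$, the real play uses $i$ at most $T/2$ times.

After averaging over the fresh $z$, every action other than $i$ has mean at most $\frac12+\frac45\Delta$. If $\theta=1$, the expected regret to $i$ is therefore at least $\frac\Delta5\cdot\frac14\cdot\frac T2$. If $\theta=0$, the expected regret to action $K$ is nonnegative. Hence $\mathbb E\,\mathrm{Reg}_T\ge\Delta T/80$, which has the stated order. ∎

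### D.3 Proofs of the propositions

**Proposition 3.1.** Bob plays the known column for $n=\lceil T^{2/3}\rceil$ rounds and the other column afterwards. Until Alice plays action 2 in the second phase, her imagined differences $\tilde R_t(2)-\tilde R_t(1)$ in that phase are independent copies of $\vartheta-\frac12$. By Kolmogorov's inequality, their partial sums stay below $n/2$ with probability at least $1-T/n^2$.

While they do, RM has cumulative regret $\frac12$ for action 1 and at most $(1-n)/2$ for action 2, so it plays action 1. Hedge plays action 2 with probability at most $e^{-\eta n/2}$ per round.

In both cases, with probability $1-o(1)$, action 2 is never played in the second phase. On that event the realized regret is at least $(T-n)(\vartheta-\frac12)^+-n$. It is always at least $-T$, and its expectation is $\mathbb E\,\mathrm{Reg}_T$. ∎

**Proposition 3.2.** Let $f_\theta(1,b)=\frac23$, and let the entries $f_\theta(2,b)$ be independent fair bits. Bob never repeats a column. Given the past, the imagined reward of action 2 has mean at least $\frac34$. The guarantee of the update therefore implies $\frac1{12}\mathbb E\sum_tx_t(1)\le\rho$. The true expected regret to action 1 is $\frac16\mathbb E\sum_tx_t(2)\ge T/6-2\rho$. ∎

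**Proposition 3.5.** The columns are $(1,0)$ and $(0,\theta)$, where $\theta\sim\mathrm{Bernoulli}(\frac14)$. Bob plays the second column exactly when $x_t(2)=0$. Alice never observes $\theta$, so her posterior never changes.

After round 1 the state is $(\frac12,0)$, and $Q_t(1)$ never decreases. Each play of the second column raises $Q_t(2)$ to $1$ with probability $\frac14$, and otherwise leaves it at $0$. When it is raised, Bob plays the first column, where $g_t(2)=\tilde g_t(2)=-x_t(1)\in[-1,-\frac13]$. This returns $Q_t(2)$ to zero within three rounds, during which the values $g_t(2)$ sum to at least $-2$.

The second column is thus played at least $(T-1)/4$ times. If $\theta=1$, each such play together with the reset that follows adds at least $1-2\cdot\frac14$ to the expected regret to action 2. Including round 1, that regret is at least $(T-1)/8-\frac12$. If $\theta=0$, the regret to action 1 is nonnegative. Averaging over $\theta$ gives $(T-5)/32$. ∎
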